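\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}[thm]{Problem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Observation cost models with finite-state timers:\\ the price of forgetting the elapsed time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

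\begin{abstract}
We study discounted Markov decision processes on $L\ge2$ states in which every inspection of the state, including the first, is charged, and the action is frozen between inspections. An optimal controller counts the time since its last inspection. We replace this unbounded counter by a randomised timer with $k$ states. Let $K(L,k)$ be the least factor by which the observation cost must be divided to make up for the replacement, uniformly over action sets, dynamics, rewards and discount factors. For controllers that keep no time at all, $L-1\le K(L,1)\le L$. In general $K(L,k)$ is of order $1+L/k$, and $K(L,k)\sim L/k$ when $k=o(L)$. For larger timers the factor stalls at two, and then falls on the scale of Landau's function: if $L\to\infty$, $k\ge L^{33}$ and $\log k/\sqrt{L\log L}\to\alpha$, then $K(L,k)\to\max\{2-\alpha,1\}$.
\end{abstract}

\section{Introduction}

This article asks how well the controller of a Markov decision process with observation costs needs to keep time. We find the rate at which memory for the elapsed time can be exchanged for cheaper observations.

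We work in the observation cost model (OCM) of Reisinger and Tam \cite{RT}. A chain on a set $\X$ of $L$ states has transition matrices $P_a$ and reward vectors $r_a$, indexed by a finite action set $A$. Seeing the state costs $c>0$, and the action can be changed only when the state is seen. A distinguishing feature of \cite{RT}, compared with \cite{HZ,WSK}, is that the time $n$ elapsed since the last inspection is a state variable. For a discount factor $\gamma\in(0,1)$, this leads to the quasi-variational inequality (QVI)
\begin{equation}\label{qvi}
\begin{gathered}
\min\big\{v^n_{a,x}-\gamma v^{n+1}_{a,x}-(P_a^nr_a)_x,\ v^n_{a,x}-(P_a^nU_c)_x\big\}=0,\qquad n\ge1,\\
U_c(x)=\max_{a\in A}\big(r_{a,x}+\gamma v^1_{a,x}\big)-c .
\end{gathered}
\end{equation}
Here $U_c(x)$ is the optimal return from an inspection that finds the state $x$, net of the cost of that inspection.

The variable $n$ is the only unbounded one in \eqref{qvi}, so it is natural to ask what it is worth. A controller without it can only toss a coin at each step to decide whether to inspect, with a bias depending on the last observation. More generally, it may run a Markov chain with $k$ states, chosen after each observation, and inspect when this timer rings. Write $U^k_c$ for the optimal return of such a controller.

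\begin{prob}\label{prob}
Determine the least number $K=K(L,k)$ such that
\[
U^k_c\ \ge\ U_{Kc}
\]
for every OCM with $L$ states, every $\gamma\in(0,1)$ and every $c>0$.
\end{prob}

It is not evident that $K$ is finite. Optimal waiting times can be arbitrarily long, a timer of fixed size cannot measure long times accurately, and the penalty for a late inspection can be arbitrarily large. We have not found Problem~\ref{prob} in the literature. The nearest work falls into the following groups.
\begin{itemize}
\item \emph{Simplified inspection rules.} In \cite{RT} the elapsed time is truncated at $N$, and the values are shown to converge as $N\to\infty$. Kapoor and Nair \cite{KN} bound the truncation error by $\gamma^Nc/(1-\gamma)$ in a variant where actions may change between inspections. Saurav, Shroff and Liang \cite{SSL} show that a greedy rule has unbounded competitive ratio. Truncation gives no finite factor in the sense of Problem~\ref{prob} (Section~\ref{sec:toy}).
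\item \emph{Randomisation in place of memory.} The idea goes back to Hellman and Cover \cite{HC} and Morris \cite{Mo}. For age-of-information objectives, performance guarantees are known for randomised schedules that ignore the age \cite{Ka}. In those models the running cost is the age itself, rather than a reward of a hidden controlled chain.
\item \emph{Time resolution of finite chains.} Aldous and Shepp \cite{AS} bound the concentration of hitting times in terms of the number of states. The steepest increase property \cite{OC,Ya} bounds the growth of phase-type densities. Norris, Peres and Zhai \cite{NPZ} bound the probability that a hitting time takes a given value.
\end{itemize}

Our contributions are the following. They concern the discounted model above, with $L\ge2$ and no restriction on the size of $A$.
\begin{itemize}
\item We show that $L-1\le K(L,1)\le L$ (Theorem~\ref{thm:one}). In particular, at a fixed observation cost, discarding the elapsed time multiplies the loss relative to free observation by at most $L$ (Corollary~\ref{cor:loss}).
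\item For every $\eps>0$ there is a constant $C_\eps$ such that, for all $L$ and $k$,
\[
\max\Big\{1,\frac{L-1}{k}\Big\}\le K(L,k)\le(1+\eps)\frac Lk+C_\eps
\]
(Theorem~\ref{thm:few}). Thus a timer of about $\log_2L$ bits achieves a universal constant factor, whatever the time scales of the model.
\item If $L\to\infty$, $k\ge L^{33}$ and $\log k/\sqrt{L\log L}\to\alpha\in[0,\infty]$, then
\[
K(L,k)\longrightarrow\max\{2-\alpha,\,1\}
\]
(Theorem~\ref{thm:many}). Timers of polynomial size therefore reach the factor $2$ asymptotically, and cannot improve on it.
\end{itemize}
Memory is measured by the number of timer states. The transition probabilities of a timer are arbitrary real numbers, which may depend on the model and on the last observation. The exponent $33$ is not optimised, and for $k$ between order $L$ and $L^{33}$ we determine $K$ only up to a constant factor.

Section~\ref{sec:form} reduces Problem~\ref{prob} to an inequality for a single uncontrolled chain and solves a two-state example. Section~\ref{sec:one} treats memoryless inspection and derives a growth estimate. Section~\ref{sec:per} shows that accumulated rewards are nearly periodic just before a distant deadline. Sections~\ref{sec:few} and~\ref{sec:many} use this to treat small and large timers.

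\subsection{Notation and quoted results}

Inequalities between vectors or matrices are entrywise, and $\one$ is the vector of ones. A substochastic matrix is identified with a killed chain $(X_j)$, and $\tau_y=\min\{j\ge0:X_j=y\}$. Geometric variables take values in $\{1,2,\dots\}$ unless stated otherwise. The phrase `for large $L$' refers to an absolute threshold. We use four classical results.
\begin{itemize}
\item[(Q1)] Every eigenvalue $\mu$ of a stochastic matrix of order $L\ge3$ satisfies $|\im\mu|\le(1-\re\mu)\cot(\pi/L)$ \cite{DD,KS}.
\item[(Q2)] If $R$ is a quotient of polynomials of degree at most $m$, with no pole on a circle $C$, then $\int_C|R'(w)|\,|dw|\le2\pi m\max_C|R|$ \cite{Sp}.
\item[(Q3)] A complex polynomial $h$ of degree at most $m$ satisfies $\max_J|h'|\le2m^2|J|^{-1}\max_J|h|$ on every compact real interval $J$ (Markov's inequality, see \cite{BE}).
\item[(Q4)] The number of primes up to $y$ is asymptotic to $y/\log y$, and their sum to $y^2/(2\log y)$. The largest least common multiple $g(L)$ of positive integers with sum at most $L$ satisfies $\log g(L)\sim\sqrt{L\log L}$ \cite{La}.
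\end{itemize}

\section{Problem formulation}\label{sec:form}

\subsection{Timers and value functions}

\begin{defn}
A \emph{$k$-timer} is a random variable $T\in\{1,2,\dots,\infty\}$, independent of the controlled chain, with $\PP(T>j)=\pi B^j\one$ for $j\ge0$. Here $\pi$ is a probability row vector and $B$ is a substochastic matrix, both of order $k$.
\end{defn}

The $1$-timers are the geometric variables and the constant $\infty$. Every $k$-timer is a $(k+1)$-timer. The sum of an independent $k$-timer and $k'$-timer is a $(k+k')$-timer, so the constants $1,\dots,k$ are $k$-timers. If $G$ is geometric, then $qG$ is a $q$-timer, realised by a cycle of length $q$ with one exit.

Put $M_a=\gamma P_a$ and $M_a^\infty=0$, and define, for $W\in\R^\X$,
\[
(\mathcal B^k_cW)(x)=-c+\sup_{a\in A,\ T\text{ a $k$-timer}}\ \E\Big[\sum_{j<T}M_a^jr_a+M_a^TW\Big](x).
\]
Define $\mathcal B_c$ in the same way, with $T$ ranging over the constants $1,2,\dots,\infty$. Both operators are monotone $\gamma$-contractions. Unrolling \eqref{qvi} in $n$ shows that $U_c$ is the fixed point of $\mathcal B_c$. We define $U_c^k$ as the fixed point of $\mathcal B^k_c$, so that $U_c^k\le U_c$. The supremum is attained, because the pairs $(\pi,B)$ form a compact set. Hence $U_c^k$ is the return of a policy which assigns one action and one $k$-timer to each observed state.

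We shall often use sums of geometric variables, and record their concentration here. Put $\psi(t)=\min\{t,t^2\}$.

\begin{lemma}\label{lem:tail}
Let $T$ be a sum of $k$ i.i.d.\ geometric variables, with $\E T=m\le d$, and let $Z=k\,\psi(|T-m|/d)$. Then $\E[e^{Z/16};Z>t]\le3e^{-t/16}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
A geometric variable with parameter $p$ has moment generating function $p/(e^{-\theta}-1+p)\le(1-\theta/p)^{-1}$ for $\theta<p$. As in \cite{Ja}, Chernoff's method then bounds $\PP(T\ge um)$ for $u\ge1$, and $\PP(T\le um)$ for $0<u\le1$, by $e^{-k(u-1-\log u)}$. Since $u-1-\log u\ge\psi(|u-1|)/4$, we get $\PP(Z>t)\le2e^{-t/4}$. Thus $\E e^{Z/8}\le3$, and the claim follows.
\end{proof}

\subsection{Reduction to a single chain}

\begin{defn}
Let $M=\gamma P$, where $P$ is a stochastic matrix on $\X$ and $\gamma\in(0,1)$, and write $S_n=\sum_{j<n}M^j$. For $f\in\R^\X$, the pair $(M,f)$ is \emph{$k$-admissible} if $\E S_Tf\le\one$ for every $k$-timer $T$.
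\end{defn}

\begin{prop}\label{prop:red}
$K(L,k)$ is the supremum of $S_nf(x)$ over all $k$-admissible pairs on $L$ states, all $x\in\X$ and all finite $n$. In particular $K(L,k)\ge1$, and $K(L,k)$ is non-increasing in $k$.
\end{prop}

\begin{proof}
Call the supremum $K^*$. The choice $f=(1-\gamma)\one$ shows that $K^*\ge1$. Given an OCM, put $W=U_c^k$ and $f_a=r_a+M_aW-W$. Telescoping gives
\[
\sum_{j<T}M_a^jf_a=\sum_{j<T}M_a^jr_a+M_a^TW-W .
\]
As $\mathcal B_c^kW=W$, each pair $(M_a,f_a/c)$ is $k$-admissible. The displayed vector is therefore at most $K^*c\one$ for every constant $T$, including $T=\infty$ by passage to the limit. This says that $\mathcal B_{K^*c}W\le W$, and iteration gives $U_{K^*c}\le W$.

Conversely, let $(M,f)$ be $k$-admissible with $S_nf(x)>K$. Take $A=\X$, and obtain $(P_y,r_y)$ from $(P,f)$ by exchanging the labels $x$ and $y$. Then $\mathcal B_1^k0\le0$, so $U_1^k\le0$. Using action $y$ and waiting time $n$ in state $y$ shows that $\mathcal B_K0\ge(S_nf(x)-K)\one$. Hence $U_K>0\ge U_1^k$.
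\end{proof}

\begin{cor}\label{cor:loss}
Let $U_0$ be the value with free observation. Then $U_0-U_c^k\le K(L,k)\,(U_0-U_c)$.
\end{cor}

\begin{proof}
The map $c\mapsto U_c(x)$ is a supremum of affine functions, hence convex. So $U_0-U_{Kc}\le K(U_0-U_c)$ for $K\ge1$.
\end{proof}

\subsection{Toy problem}\label{sec:toy}

Consider the chain in the maintenance example of \cite{RT}. It stays at $0$ with probability $p$, and otherwise moves to the absorbing state $1$. Fix $n$, put $\delta=1/n$, and let $f(0)=\delta$ and $f(1)=\delta-\delta^2/(1-p)$. As $p\uparrow1$, the value $f(1)$ becomes negative and $P^jf(0)\to\delta-\delta^2j$.

For the $1$-timer with $\PP(T>j)=z^j$, write $m=1/(1-z\gamma)$. Then, uniformly in $z\in[0,1]$,
\[
\E S_Tf(0)\longrightarrow\delta m-\delta^2m(m-1)\le\tfrac14(1+\delta)^2 .
\]
On the other hand $S_nf(0)\to\sum_{j<n}\gamma^j(\delta-\delta^2j)$, which exceeds $1/2$ for $\gamma$ close to $1$. Rescaling $f$ and letting $n\to\infty$ gives $K(2,1)\ge2$. By Theorem~\ref{thm:one} below, $K(2,1)=2$.

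The example also shows that randomisation is needed. A deterministic timer with $k$ states rings by time $k$ or never. Here $S_jf\le k\delta\one$ for $j\le k$, and $S_\infty f\le0$ if first $\gamma$ and then $p$ are taken close to $1$. The second half of the proof of Proposition~\ref{prop:red} applies to any class of waiting times. So no finite factor compensates for deterministic timers of a fixed size, or for truncation at a fixed time.

\section{Memoryless inspection}\label{sec:one}

The following inequality is an averaged, discrete-time counterpart of the steepest increase property \cite{OC,Ya}. It extends the bound on hitting probabilities in \cite[Proposition~1.1]{NPZ}, and its proof starts from the same summation over an intermediate time.

\begin{lemma}\label{lem:ces}
Every substochastic matrix $M$ of order $L$ satisfies
\[
(n+1)M^n\le L\sum_{j=0}^nM^j,\qquad n\ge0 .
\]
\end{lemma}

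\begin{proof}
We have $(n+1)M^n(x,y)=\sum_w\sum_{i=0}^n\PP_x(X_i=w,X_n=y)$. Fix $w$, decompose according to $\tau_w=s$, and put $d=i-s$. The inner sum equals
\[
\sum_{d=0}^nM^d(w,w)\sum_{s=0}^{n-d}\PP_x(\tau_w=s)M^{n-d-s}(w,y)
=\sum_{d=0}^nM^d(w,w)\,\PP_x(\tau_w\le n-d,\ X_{n-d}=y).
\]
This is at most $\sum_{d=0}^nM^{n-d}(x,y)$, and there are $L$ choices of $w$.
\end{proof}

\begin{prop}\label{prop:path}
For all $L\ge2$ and $k\ge1$, we have $K(L,k)\ge(L-1)/k$.
\end{prop}

\begin{proof}
Let the chain move deterministically along $1\to2\to\dots\to L$ and stay at $L$. Fix $\gamma$, and let $f=1$ on $\{1,\dots,L-1\}$ and $f(L)=-N$. From every starting state,
\[
\E S_Tf\le\E\min\{T,L\}-N\gamma^{L-1}\PP(T\ge L).
\]
The right side is continuous in $(\pi,B)$. By compactness, as $N\to\infty$ its maximum over $k$-timers tends to the maximum of $\E T$ over $k$-timers with $\PP(T\ge L)=0$.

A $k$-timer with $\PP(T>k)>0$ can revisit one of its states, and is therefore unbounded. So the limit is at most $k$. For any $\eps>0$ and large $N$, the pair $(M,f/(k+\eps))$ is thus $k$-admissible. Finally, $S_{L-1}f(1)=\sum_{j<L-1}\gamma^j$, which tends to $L-1$ as $\gamma\uparrow1$.
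\end{proof}

For $M=\gamma P$, $\lambda\in(0,1)$ and $z=1-\lambda$, we have the identity
\begin{equation}\label{eq:id}
S_j(I-zM)=zI+\lambda S_{j+1}-M^j .
\end{equation}
All row sums of this matrix equal $\sigma_j=1-\gamma^j+\lambda\sum_{i=1}^j\gamma^i$, which lies in $[0,1+\lambda j]$.

\begin{thm}\label{thm:one}
For every $L\ge2$, we have $L-1\le K(L,1)\le L$.
\end{thm}

\begin{proof}
The lower bound is Proposition~\ref{prop:path}. Let $(M,f)$ be $1$-admissible, so that $(I-zM)^{-1}f\le\one$ for all $z\in[0,1]$. In particular $f\le\one$, which gives $S_nf\le L\one$ for $n<L$.

For $n\ge L$, take $\lambda=L/(n+1)$. By Lemma~\ref{lem:ces}, the matrix \eqref{eq:id} with $j=n$ is non-negative. Applying it to $(I-zM)^{-1}f\le\one$ gives $S_nf\le\sigma_n\one$. By convexity, $\gamma^i\le1-(i/n)(1-\gamma^n)$ for $0\le i\le n$. Hence $\sigma_n\le\lambda n+(1-\gamma^n)(1-L/2)\le L$.
\end{proof}

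The remaining upper bounds are proved in the following setting.

\begin{ass}\label{ass}
The pair $(M,f)$ is $k$-admissible, $x\in\X$ and $n>L$. With $F_y(j)=S_jf(y)$ and $F=F_x$, we have $F(n)\ge0$.
\end{ass}

Theorem~\ref{thm:one} gives $F_y\le L$. Since $F(j+T)-F(j)=M^jS_Tf(x)$, admissibility also gives
\begin{equation}\label{eq:step}
\E F(j+T)\le F(j)+1\qquad\text{for every $j\ge0$ and every $k$-timer $T$.}
\end{equation}
Our aim is to travel from $0$ to $n$ with few applications of \eqref{eq:step}. A timer may overshoot $n$, so we need to know how quickly $F$ can fall afterwards. From now on, set
\[
\lambda=\frac{L+1}{n+1},\quad z=1-\lambda,\quad b=\one-(I-zM)^{-1}f\ge0,\quad H_y(j)=\lambda S_{j+1}b(y).
\]
Each $H_y$ is non-negative and non-decreasing.

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass}, for all $y\in\X$ and $j\ge0$,
\[
-F_y(j)\le zb(y)+H_y(j),\qquad zb(x)+H_x(j)\le3L^2(1-L/n)^{-(j-n)^+}.
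\]
Consequently $|F(j)|\le3L^2(1-L/n)^{-(j-n)^+}$. If $n\ge2L$, this bound is at most $3L^2e^{2L(j-n)^+/n}$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:id} to $\one-b$ gives
\[
F_y(j)=\sigma_j-zb(y)-H_y(j)+M^jb(y),
\]
which proves the first inequality. By Lemma~\ref{lem:ces}, $M^nb(x)\le\frac{L}{L+1}H_x(n)$. As $F(n)\ge0$, we obtain $zb(x)+H_x(n)/(L+1)\le L+2$. Hence $zb(x)+H_x(n)\le(L+1)(L+2)\le3L^2$.

For $j>n$, the same lemma gives $H_x(j)-H_x(j-1)=\lambda M^jb(x)\le(L/n)H_x(j)$. The second inequality follows by induction. The bound on $|F|$ then follows from $F\le L$.
\end{proof}

\section{Local periodicity}\label{sec:per}

To obtain bounds independent of $n$, we show that $F$ is almost periodic on a window before $n$ whose length is proportional to $n$. A \emph{frequency set} is a set
\[
\Omega=\bigcup_{i=1}^m\{\omega\in\mathbb C:\omega^{\ell_i}=1\},
\]
where $m\ge1$ and $\ell_1,\dots,\ell_m$ are positive integers with sum at most $L$. It contains $1$ and has at most $L$ elements, any two of which are at distance at least $4/L^2$. If $\zeta\ne1$ is a power of an element of $\Omega$, then $|1-\zeta|\ge4/L$.

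\begin{lemma}\label{lem:eig}
Let $P$ be a stochastic matrix of order $L\ge3$, and let $0<\delta\le1/(20L^5)$. There is a frequency set $\Omega$ such that every eigenvalue $\mu$ of $P$ with $|\mu|\ge1-\delta$ satisfies $|\arg(\mu/\omega)|\le2L^2\delta$ for some $\omega\in\Omega$.
\end{lemma}

\begin{proof}
For such an eigenvalue put $\zeta=\mu/|\mu|$, and choose an eigenvector $u$ with $u(x_\mu)=1=\max|u|$. The chain started at $x_\mu$ satisfies
\[
\E|u(X_t)-\zeta^t|^2\le2-2|\mu|^t\le2t\delta .
\]
Let $\eta=(2L^3\delta)^{1/2}$. The probability that $|u(X_t)-\zeta^t|>\eta$ for some $t\le L$ is at most $L(L+1)\delta/\eta^2<1/L$.

Draw a random map $\Theta:\X\to\X$ with independent values $\Theta(y)\sim P(y,\cdot)$. Up to and including its first repetition, which occurs by time $L$, the orbit of $x_\mu$ has the law of the chain. By a union bound, there is one map $\Theta$ for which, for every such $\mu$, the bound $|u(\Theta^tx_\mu)-\zeta^t|\le\eta$ holds up to and including that repetition. Let $\ell_1,\dots,\ell_m$ be the lengths of the cycles of $\Theta$. The cycles are disjoint, so these lengths define a frequency set. For each $\mu$, comparing the two visits to the repeated state gives $|\zeta^\ell-1|\le2\eta$ for some $\ell=\ell_i$.

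Write $\mu^\ell=\varrho e^{i\xi}$. Then $|\xi|\le\pi\eta\le1/L$ and $\varrho\ge1-L\delta\ge1/2$. Applying (Q1) to $P^\ell$ gives
\[
\frac{|\xi|}{\pi}\le\varrho|\sin\xi|\le\frac L\pi\Big(L\delta+\frac{\xi^2}2\Big)\le\frac{L^2\delta}{\pi}+\frac{|\xi|}{2\pi}.
\]
So $|\xi|\le2L^2\delta$, and we may take $\omega=\zeta e^{-i\xi/\ell}$.
\end{proof}

The next proof uses integration by parts together with (Q2), as in the proof of the Kreiss matrix theorem \cite{Sp}.

\begin{prop}\label{prop:per}
Suppose that Assumption~\ref{ass} holds, $L$ is large and $n\ge L^{16}$. There are a frequency set $\Omega$ and a function $\Phi(j)=\sum_{\omega\in\Omega}\phi_\omega\omega^j$ such that
\[
\sum_{\omega\in\Omega}|\phi_\omega|\le4L^3,\qquad|F(j)-\Phi(j)|\le\frac1L\quad\text{for }n-\frac n{L^{15}}\le j\le n .
\]
\end{prop}

\begin{proof}
\emph{Step 1: a contour.} Take $\Omega$ from Lemma~\ref{lem:eig} with $\delta=2L^2/n$. Let $\nu_0=1$, and let $\nu_1,\dots,\nu_L$ be the eigenvalues of $M$. Then
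\[
\mathcal F(w):=\sum_{j\ge0}F(j)w^j=\frac w{1-w}\big((I-wM)^{-1}f\big)(x)=\frac{N(w)}{\prod_{i=0}^L(1-\nu_iw)},
\]
where $N$ is a polynomial of degree at most $L$. On the circle of radius $R_0=e^{-3L/n}$, Lemma~\ref{lem:growth} gives $|\mathcal F|\le3L^2/(1-e^{-L/n})\le6Ln$.

Choose $t\in[L^2,2L^2]$ at distance at least $1$ from each of the $L+1$ numbers $n\log(1/|\nu_i|)$, and put $R_1=e^{t/n}$. Define the disjoint sectors
\[
\Sigma_\omega=\{w:R_0\le|w|\le R_1,\ |\arg(\omega w)|\le5L^4/n\},\qquad\omega\in\Omega .
\]
If $|\nu_i|>1/R_1$, then $|\nu_i|\ge1-\delta$, so $|\arg(\nu_i/\omega)|\le4L^4/n$ for some $\omega\in\Omega$. Thus every pole of $\mathcal F$ in $|w|\le R_1$ is interior to a sector.

Let $\Gamma$ consist of the circle $|w|=R_1$ and the boundaries of the sectors. For $w\in\Gamma$ and each $i$, either $\big|\log|\nu_iw|\big|\ge1/n$, or $w$ lies on a radial edge and $|\arg(\nu_iw)|\ge L^4/n$. In both cases
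\begin{equation}\label{eq:away}
|1-\nu_iw|\ge1/(2n).
\end{equation}

\emph{Step 2: a crude bound.} The function $N(w)/\prod_i(w/R_0-\bar\nu_iR_0)$ is holomorphic on $|w|\ge R_0$ and vanishes at infinity. Its modulus equals $|\mathcal F|$ on $|w|=R_0$, so it is bounded by $6Ln$. For $w\in\Gamma$, the point $w_0=R_0w/|w|$ satisfies $|w-w_0|\le3L^2/n$. Using \eqref{eq:away},
\[
|w/R_0-\bar\nu_iR_0|\le|1-\nu_iw_0|+2|w-w_0|\le|1-\nu_iw|+9L^2/n\le L^3|1-\nu_iw| .
\]
Hence $|\mathcal F|\le6nL^{3L+4}$ on $\Gamma$.

\emph{Step 3: polynomial amplitudes.} Let $n/2\le j\le n$. By Cauchy's theorem,
\[
F(j)=\frac1{2\pi i}\Big(\oint_{|w|=R_1}-\sum_{\omega\in\Omega}\oint_{\partial\Sigma_\omega}\Big)\mathcal F(w)w^{-j-1}\,dw .
\]
Integration by parts and (Q2) bound the first term by
\[
(L+1)\,6nL^{3L+4}R_1^{-j}/j\le12(L+1)L^{3L+4}e^{-L^2/2}.
\]
On $\partial\Sigma_\omega$, write $w=\bar\omega e^{-s/n}$ with $|s|\le6L^4$, so that $w^{-j}=\omega^je^{sj/n}$. Replacing $e^{sj/n}$ by its Taylor polynomial of degree $L^5$ changes it by at most $e^{-L^5}$. Moreover $\oint_{\partial\Sigma_\omega}|dw|/|w|\le30L^4/n$. For large $L$, we therefore obtain polynomials $h_\omega$ of degree at most $L^5$ with
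\begin{equation}\label{eq:poly}
\Big|F(j)-\sum_{\omega\in\Omega}h_\omega(j)\omega^j\Big|\le e^{-L},\qquad n/2\le j\le n .
\end{equation}

\emph{Step 4: the amplitudes vary slowly.} Let $\Lambda=|h_{\omega_*}(t_*)|$ be the maximum of all the $|h_\omega|$ on $[n/2,n]$. By (Q3), $|h_\omega'|\le4L^{10}\Lambda/n$ there. Choose $L^4$ consecutive integers in $[n/2,n]$ within distance $L^4$ of $t_*$. For $\omega\ne\omega_*$, the average of $(\omega/\omega_*)^j$ over them has modulus at most $1/(2L^2)$. Averaging $\omega_*^{-j}F(j)$, and using \eqref{eq:poly} and $|F(j)|\le3L^2$, gives
\[
\Lambda\le3L^2+e^{-L}+L\cdot\frac{\Lambda}{2L^2}+L\cdot\frac{4L^{14}\Lambda}{n}\le3L^2+1+\frac{5\Lambda}L .
\]
So $\Lambda\le4L^2$. Put $\phi_\omega=h_\omega(n)$. On the stated window, $|F-\Phi|\le e^{-L}+16/L^2\le1/L$.
\end{proof}

We shall average $\Phi$ in two ways. Let $\zeta\ne1$ be a power of an element of $\Omega$, and let $G$ be geometric with parameter $p\le1/2$. Then
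\begin{equation}\label{eq:avg}
\Big|\frac1{L^5}\sum_{0\le i<L^5}\zeta^{-i}\Big|\le\frac1{2L^4},\qquad
|\E\zeta^G|^{-2}=1+\frac{(1-p)|1-\zeta|^2}{p^2}\ge1+\frac{8}{p^2L^2}.
\end{equation}

\section{Timers with few states}\label{sec:few}

\subsection{Early arrival}

Lemma~\ref{lem:growth} allows the penalty for an overshoot $\Delta$ to grow like $e^{2L\Delta/n}$. From states that the chain is likely to occupy, we shall need a smaller exponent, of order $L(\Delta/n)^2$. It comes from the following estimate. Loop erasure is applied to hitting times in a similar way in \cite[Section~4]{NPZ}.

\begin{lemma}\label{lem:early}
For a killed chain on $L$ states, $s\ge L$ and $\rho\in(0,1)$,
\[
\PP_x\big(\tau_y\le s-\tfrac\rho2(s-L)\big)\ \ge\ \tfrac14\rho^2(1-\rho^2)^L\,\PP_x(\tau_y\le s)^2 .
\]
\end{lemma}

\begin{proof}
Assume $x\ne y$. Given a path from $x$ stopped at $\tau_y<\infty$, let $x_0=x$, and let $x_{i+1}$ be the state following the last visit to $x_i$. This gives a self-avoiding path $x_0,\dots,x_\ell=y$ with $\ell<L$. The original path is recovered by inserting, at each $x_i$ with $i<\ell$, a sequence of $N_i\ge0$ excursions from $x_i$ to itself which avoid $x_0,\dots,x_{i-1},y$. This correspondence is a bijection, and path probabilities factorise. Hence, given the self-avoiding path, the $N_i$ are independent and geometric on $\{0,1,\dots\}$, with means $m_i$ say. The excursions are independent, and those at $x_i$ have a common law.

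Delete each excursion independently with probability $\rho$. The new path has the same description, with $m_i$ replaced by $(1-\rho)m_i$. Summing a geometric series shows that the likelihood ratio of the new law of $N_i$ to the old one has second moment
\[
\Big(1-\frac{\rho^2m_i}{1+m_i}\Big)^{-1}\le\frac1{1-\rho^2}.
\]
So the law of the new path has a density $\chi$ with respect to the old law, and $\E_x[\chi^2;\tau_y<\infty]\le(1-\rho^2)^{-L}$.

Given an original path of length $\tau\le s$, the deleted length lies in $[0,\tau-\ell]$ and has mean $\rho(\tau-\ell)$. It is therefore at least $\rho(\tau-\ell)/2$ with probability at least $\rho/2$. In that case the new length is at most $s'=s-\rho(s-L)/2$. By the Cauchy--Schwarz inequality,
\[
\tfrac\rho2\,\PP_x(\tau_y\le s)\le\E_x[\chi;\tau_y\le s']\le(1-\rho^2)^{-L/2}\,\PP_x(\tau_y\le s')^{1/2}.\qedhere
\]
\end{proof}

\subsection{Approaching the deadline}

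The three lemmas of this subsection are stated under Assumption~\ref{ass}. For integers $d\le n$ and reals $t\ge0$, put
\[
D(d)=F(n)-F(n-d),\qquad D^*(t)=\max\{D(d):0\le d\le\min(t,n)\}.
\]
Then $D^*$ is non-negative, non-decreasing and zero on $[0,1)$, and $F(n)\le D^*(n)$. By \eqref{eq:step}, $D(d)\le1+\E D(d-T)$ for every $k$-timer $T$. Constant timers give $D(d)\le\lceil d/k\rceil$ for $d\ge0$.

Each lemma shortens the remaining distance. The first does so with many short timers.

\begin{lemma}\label{lem:march}
Let $\eps\in(0,1]$ and $\kappa=k\log(2/\eps)+\log(4L^2/\eps)$. For $\theta\ge L/n$ and $t\ge0$,
\[
D^*(t)\le D^*(\kappa/\theta)+2+(1+\eps)^2\theta t/k .
\]
\end{lemma}

\begin{proof}
Put $p=(1+\eps)\theta$. If $p\ge1$, the bound $D(d)\le\lceil d/k\rceil$ suffices. Otherwise let $T$ be a sum of $k$ independent geometric variables with parameter $p$. Then $\E(1-\theta)^{-T}=(p/(p-\theta))^k\le(2/\eps)^k$. For $\kappa/\theta<d\le n$, Lemma~\ref{lem:growth} gives
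\[
\E[D(d-T);T>d]\le4L^2\,\E(1-\theta)^{d-T}\le4L^2e^{-\kappa}(2/\eps)^k=\eps .
\]
Thus $D(d)\le1+\eps+\E[D(d-T);T\le d]$.

Iterate this with independent copies of $T$ until the remaining distance is at most $\kappa/\theta$. If $N$ copies are used, we get $D(d)\le(1+\eps)\E N+D^*(\kappa/\theta)$. The successive timers ring at every $k$th success of a sequence of Bernoulli($p$) trials, and all but the last ring within the first $d$ trials. Hence $\E N\le1+pd/k$.
\end{proof}

The second covers almost the whole distance with a single timer.

\begin{lemma}\label{lem:shot}
For large $L$, $\sqrt L\le k\le L$ and $t\le nk/(64L)$, we have $D^*(t)\le D^*(2k^{-1/3}t)+3$.
\end{lemma}

\begin{proof}
Let $0\le d\le t$ be an integer. If $d\le2k$, then $D(d)\le2$. So assume $d>2k$, and put $s=n-d$. Then
\[
n>128L,\qquad Ld/n\le k/64,\qquad d/n\le1/64,\qquad s-L\ge n/2 .
\]
Call a state $y$ \emph{likely} if $M^s(x,y)\ge L^{-2}$. We claim that for likely $y$,
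\begin{equation}\label{eq:likely}
-F_y(j)\le L^9\exp\Big(\frac k{16}\,\psi\big((j-d)^+/d\big)\Big),\qquad j\ge0 .
\end{equation}

By Lemma~\ref{lem:growth}, it suffices to bound $b(y)+H_y(d+\Delta)$ for integers $\Delta\ge0$. Lemma~\ref{lem:ces} gives
\[
b(y)\le L^2M^sb(x)\le\frac{L^3}{s+1}S_{s+1}b(x)\le2L^2H_x(n)\le6L^4 .
\]
The strong Markov property of the killed chain with matrix $M$ gives
\begin{equation}\label{eq:smp}
\PP_x(\tau_y\le i)\,H_y(j)\le H_x(i+j).
\end{equation}
If $\Delta\ge d$, take $i=s$ to obtain
\[
H_y(d+\Delta)\le3L^4e^{2L\Delta/n}\le3L^4e^{k\Delta/(32d)} .
\]
If $\Delta<d$, put $\rho=\max\{4\Delta/n,1/L\}\le1/2$. Then $\rho(s-L)/2\ge\Delta$, and Lemma~\ref{lem:early} gives
\[
\PP_x(\tau_y\le s-\Delta)\ge\tfrac14L^{-6}e^{-2L\rho^2},\qquad 2L\rho^2\le1+\frac{32L\Delta^2}{n^2}\le1+\frac{k\Delta^2}{128d^2}.
\]
Taking $i=s-\Delta$ in \eqref{eq:smp} yields $H_y(d+\Delta)\le12eL^8e^{k\Delta^2/(128d^2)}$. This proves \eqref{eq:likely}.

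Let $T$ be a sum of $k$ i.i.d.\ geometric variables with total mean $m=(1-k^{-1/3})d\ge k$. Define $Z$ as in Lemma~\ref{lem:tail}, and let $\mathcal G=\{Z\le k^{1/3}\}$. On $\mathcal G$ we have $0\le d-T\le2k^{-1/3}d$, and $\PP(\mathcal G)=1-o(1)$ as $L\to\infty$. For likely $y$, admissibility, \eqref{eq:likely} and Lemma~\ref{lem:tail} give
\[
\E[F_y(T);\mathcal G]\le1+L^9\,\E[e^{Z/16};\mathcal G^c]\le1+3L^9e^{-L^{1/6}/16}.
\]
The other states have total weight at most $1/L$ under $M^s(x,\cdot)$, and satisfy $F_y\le L$. Since $D(d)-D(d-T)=\sum_yM^s(x,y)F_y(T)$, we conclude that
\[
\PP(\mathcal G)\,\big(D(d)-D^*(2k^{-1/3}d)\big)\le2+o(1).
\]
Both error terms are bounded in terms of $L$ alone, and the lemma follows.
\end{proof}

The third removes all distances between $L^6$ and $n/L^{15}$ at once.

\begin{lemma}\label{lem:skip}
For large $L$, we have $D^*(n/L^{15})\le D^*(\min\{L^6,n/L^{15}\})+2$.
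\end{lemma}

\begin{proof}
Let $L^6<d\le n/L^{15}$. Then $n>L^{21}$, so Proposition~\ref{prop:per} applies. Averaging $F(n)\le D^*(L^6)+F(n-i)$ over $0\le i<L^5$ and using \eqref{eq:avg} gives
\[
F(n)\le D^*(L^6)+\re\phi_1+3/L .
\]
Let $G$ be geometric with parameter $p=L^{-5}$, and put $J=n-d+G$. By \eqref{eq:avg}, $|\E\Phi(J)-\phi_1|\le2/L$. On $\{G\le d\}$ we have $|F(J)-\Phi(J)|\le1/L$. On the complement, Lemma~\ref{lem:growth} gives
\[
\E[|F(J)-\Phi(J)|;G>d]\le7L^3(1-p)^d\frac p{p-L/n}\le14L^3e^{-L}.
\]
Hence \eqref{eq:step} gives $F(n-d)\ge\E F(J)-1\ge\re\phi_1-1-4/L$. Subtracting, $D(d)\le D^*(L^6)+1+7/L$.
\end{proof}

\begin{thm}\label{thm:few}
For every $\eps>0$ there is a constant $C_\eps$ such that, for all $L\ge2$ and $k\ge1$,
\[
\max\Big\{1,\frac{L-1}k\Big\}\le K(L,k)\le(1+\eps)\frac Lk+C_\eps .
\]
In particular $K(L,k)=\Theta(1+L/k)$, and $K(L,k)\sim L/k$ as $L/k\to\infty$.
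\end{thm}

\begin{proof}
The lower bound follows from Propositions~\ref{prop:red} and~\ref{prop:path}. Fix $\eps\in(0,1]$. By monotonicity in $k$ and Theorem~\ref{thm:one}, we may assume that $k\le L$ and that $L$ is large. If $n\le L$, then $F(n)\le L/k+1$. So we may work under Assumption~\ref{ass}.

Put $t_0=\kappa n/L$. Lemma~\ref{lem:march}, first with $\theta=L/n$ and then with $\theta=2\kappa/t$, gives
\begin{align}
F(n)&\le D^*(t_0)+2+(1+\eps)^2L/k,\label{eq:first}\\
D^*(t)&\le D^*(t/2)+2+8\kappa/k,\qquad0<t\le t_0.\label{eq:half}
\end{align}
To bound $D^*(t_0)$, we first reduce the argument by a factor $\kappa L^{14}$, which brings it to $n/L^{15}$. We then apply Lemma~\ref{lem:skip}, and reduce by a further factor $2L^6$. The argument is now below $1$, where $D^*$ vanishes.

If $k<\sqrt L$, we make both reductions with \eqref{eq:half}. This takes $O_\eps(\log L)$ steps, each costing $O_\eps(\log L)$. So
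\[
D^*(t_0)=O_\eps(\log^2L)\le\eps\sqrt L+O_\eps(1)\le\eps L/k+O_\eps(1).
\]

If $k\ge\sqrt L$, then $\kappa/k=O_\eps(1)$. After $O_\eps(1)$ applications of \eqref{eq:half}, the argument is at most $nk/(64L)$. Each application of Lemma~\ref{lem:shot} then divides it by $k^{1/3}/2\ge L^{1/7}$, at cost $3$. An absolute number of applications completes both reductions, so $D^*(t_0)=O_\eps(1)$.

In both cases \eqref{eq:first} gives $F(n)\le(1+4\eps)L/k+O_\eps(1)$. Proposition~\ref{prop:red} and a change of $\eps$ finish the proof.
\end{proof}

\section{Timers with many states}\label{sec:many}

A timer of polynomial size can end a long wait at almost the right time. However, it cannot match the deadline modulo every period of the chain, and a second inspection may be needed to correct the residue. We now quantify this effect.

\subsection{Lower bound}

The example below is a union of cycles of prime lengths. The same construction makes Landau's function appear in the theory of unary automata \cite{Ch}.

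\begin{lemma}\label{lem:div}
For a $k$-timer $T$ and an integer $q\ge1$, we have $\PP(T<\infty,\ q\mid T)\le k/q$.
\end{lemma}

\begin{proof}
We have $\PP(T=j)=\pi B^{j-1}(\one-B\one)$, and Lemma~\ref{lem:ces} gives $qB^{q-1}\le k\sum_{i<q}B^i$. So $\PP(T=(t+1)q)\le(k/q)\,\PP(tq<T\le(t+1)q)$. Now sum over $t\ge0$.
\end{proof}

\begin{prop}\label{prop:primes}
If $L\to\infty$ and $\log k/\sqrt{L\log L}\to\alpha\in[0,1)$, then $\liminf K(L,k)\ge2-\alpha$.
\end{prop}

\begin{proof}
Fix $\beta\in(\alpha,1)$, and choose $\eps>0$ with $\beta(1-\eps)>\alpha$. Put $y=(1-\eps)\sqrt{L\log L}$, and let $p_1,\dots,p_m$ be the primes in $(y/\log y,y]$. By (Q4), $m\sim y/\log y$, and $\sum p_i\le L-1$ eventually.

Let $N(T)$ be the number of these primes dividing $T$, with $N(\infty)=0$. Lemma~\ref{lem:div} and a union bound over subsets give, for every $k$-timer,
\[
\PP(N(T)\ge\beta m)\le2^mk\,(y/\log y)^{-\beta m}=k\,e^{-(\beta+o(1))y}\longrightarrow0 .
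\]
Hence $\beta_L:=\sup_T\E N(T)/m\le\beta+o(1)$.

Form a chain from a state $x$ and disjoint deterministic cycles $\mathbb Z/p_i\mathbb Z$, adding absorbing states to bring the total to $L$. From $x$, the chain moves to position $1$ of a uniformly chosen cycle. Let $u(x)=1-\beta_L$, let $u=-1$ at position $0$ of each cycle, and let $u=0$ elsewhere. For $f=u-Mu$ we have $S_Tf=u-M^Tu$.

This is at most $1$ at every state other than $x$. At $x$, its expectation is at most $1-\beta_L+\E N(T)/m\le1$. So $(M,f)$ is $k$-admissible. For $n=\prod p_i$ we have $S_nf(x)=1-\beta_L+\gamma^n$. Letting $\gamma\uparrow1$ gives $K(L,k)\ge2-\beta_L$, and we conclude by letting $L\to\infty$ and then $\beta\downarrow\alpha$.
\end{proof}

\subsection{Upper bound}

With $\Phi$ as in Proposition~\ref{prop:per}, put
\[
\Pi_q=\re\sum_{\omega\in\Omega,\ \omega^q=1}\phi_\omega\omega^n .
\]
This is the part of $\Phi(n)$ collected by a timer that matches $n$ modulo $q$.

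\begin{lemma}\label{lem:mod}
Suppose that Assumption~\ref{ass} holds, $L$ is large and $n>k$. For every integer $q$ with $1\le q\le k/L^{33}$,
\[
\Pi_q\le1+2/L,\qquad F(n)\le1+\Pi_q+3/L .
\]
\end{lemma}

\begin{proof}
For $0\le i<L^5$ we have $qi\le\min\{k,n/L^{15}\}$, so $F(n)\le1+F(n-qi)$. Averaging over $i$ and using \eqref{eq:avg} gives the second inequality.

For the first, write $n=s+qd$ with $0\le s<q$, so that $d\ge L^{33}$. Let $Y$ be a sum of $\ell=L^{32}$ i.i.d.\ geometric variables with total mean $m=(1-\frac12L^{-15})d\ge2\ell$. Then $T=s+qY$ needs at most $q(\ell+1)\le k$ states, so $\E F(T)\le1$.

If $\omega^q=1$, then $\omega^T=\omega^n$. Otherwise \eqref{eq:avg} gives $|\E\omega^T|\le(1+32/L^2)^{-\ell/2}$. Therefore $|\re\E\Phi(T)-\Pi_q|\le1/(2L)$.

Put $Z=\ell\,\psi(|Y-m|/d)$. On $\{Z\le L^2/4\}$ we have $n-n/L^{15}\le T\le n$, so $|F(T)-\Phi(T)|\le1/L$. On the complement $|Y-m|/d>\frac12L^{-15}$, and hence
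\[
2L(T-n)^+/n\le2L|Y-m|/d\le Z/16 .
\]
Lemmas~\ref{lem:growth} and~\ref{lem:tail} now give
\[
\E[|F(T)-\Phi(T)|;Z>L^2/4]\le21L^3e^{-L^2/64}\le1/(2L).
\]
Altogether, $\Pi_q\le\E F(T)+2/L\le1+2/L$.
\end{proof}

A common period of all the frequencies may be too large for the timer. We choose $q$ at random instead, so that each frequency is matched with at least a prescribed probability.

\begin{thm}\label{thm:many}
For large $L$ and $k\ge L^{33}$, we have $K(L,k)\le2+5/L$. If $L\to\infty$, $k\ge L^{33}$ and $\log k/\sqrt{L\log L}\to\alpha\in[0,\infty]$, then
\[
K(L,k)\longrightarrow\max\{2-\alpha,\,1\}.
\]
\end{thm}

\begin{proof}
The lower bounds are Proposition~\ref{prop:primes} and $K\ge1$. If $n\le k$, then $F(n)\le1$. So we may suppose that $n>k$ and that Assumption~\ref{ass} holds. Lemma~\ref{lem:mod} with $q=1$ gives $F(n)\le2+5/L$. This proves the first claim and the case $\alpha=0$.

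Let $\alpha>0$, fix $0<\beta<\min\{\alpha,1\}$, and put
\[
q_0=\prod_{p\le\sqrt L,\ p\text{ prime}}p^{\lfloor\log_pL\rfloor}.
\]
By (Q4), $\log q_0=O(\sqrt L)$. Let $\mathcal P$ be the set of primes above $\sqrt L$ that divide one of the integers $\ell_i$ defining $\Omega$. An integer at most $L$ has at most one prime factor above $\sqrt L$, counted with multiplicity. Consequently $\sum_{p\in\mathcal P}p\le L$, so that $\Lambda:=\sum_{p\in\mathcal P}\log p\le\log g(L)$. For the same reason, the order of each $\omega\in\Omega$ is either a divisor of $q_0$, or such a divisor times a single $p\in\mathcal P$.

Divide a circle of circumference $\Lambda$ into arcs of lengths $\log p$, $p\in\mathcal P$. Choose a uniformly placed arc of length $\beta\Lambda$, and select the primes whose arcs begin in it. (If $\mathcal P$ is empty, select nothing.) Let $q$ be $q_0$ times the product of the selected primes. Each prime is selected with probability $\beta$, and always
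\[
\log q\le\beta\log g(L)+\log L+O(\sqrt L)=(\beta+o(1))\sqrt{L\log L}.
\]
Since $\beta<\alpha$, eventually $q_0\le q\le k/L^{33}$, uniformly in $(M,f)$, $x$ and $n$.

If $\omega\in\Omega$ and $\omega^{q_0}\ne1$, then $\omega^q=1$ with probability exactly $\beta$. Applying Lemma~\ref{lem:mod} to $q$ and to $q_0$, we obtain
\begin{align*}
1+\frac2L\ \ge\ \E\,\Pi_q&=\beta\re\Phi(n)+(1-\beta)\Pi_{q_0}\\
&\ge\beta\Big(F(n)-\frac1L\Big)+(1-\beta)\Big(F(n)-1-\frac3L\Big).
\end{align*}
Thus $F(n)\le2-\beta+5/L$. By Proposition~\ref{prop:red}, $\limsup K(L,k)\le2-\beta$, and we let $\beta\uparrow\min\{\alpha,1\}$.
\end{proof}

Finally, the second inspection is asymptotically unnecessary for models sampled from continuous time, such as the HIV-treatment model of \cite{RT,WSK}.

\begin{cor}
Suppose that $P_a=e^{Q_a}$ for transition rate matrices $Q_a$. For large $L$ and $k\ge L^{33}$, we have $U_c^k\ge U_{(1+3/L)c}$.
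\end{cor}

\begin{proof}
Let $P=e^Q$. Applying (Q1) to $I+hQ$ for small $h>0$ shows that every eigenvalue $\nu$ of $Q$ satisfies $|\im\nu|\le(L/\pi)|\re\nu|$. If $|e^\nu|\ge1-\delta$ with $\delta\le1/2$, then $|\im\nu|\le L\delta$. So Lemma~\ref{lem:eig}, and hence Proposition~\ref{prop:per}, hold with $\Omega=\{1\}$.

For $n>k$ and $F(n)\ge0$, Lemma~\ref{lem:mod} then gives $F(n)\le\Pi_1+1/L\le1+3/L$. In all other cases $F(n)\le1$. The first half of the proof of Proposition~\ref{prop:red} uses only the matrices $\gamma P_a$ of the given model, so the claim follows.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AS} D.~Aldous and L.~Shepp. The least variable phase type distribution is Erlang. \emph{Stochastic Models}, 3, 1987.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{Ch} M.~Chrobak. Finite automata and unary languages. \emph{Theoret. Comput. Sci.}, 47, 1986.
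\bibitem{DD} N.~Dmitriev and E.~Dynkin. On characteristic roots of stochastic matrices. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 10, 1946.
\bibitem{HC} M.~E. Hellman and T.~M. Cover. Learning with finite memory. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem{HZ} Y.~Huang and Q.~Zhu. Self-triggered Markov decision processes. In \emph{IEEE Conference on Decision and Control}, 2021.
\bibitem{Ja} S.~Janson. Tail bounds for sums of geometric and exponential variables. \emph{Statist. Probab. Lett.}, 135, 2018.
\bibitem{Ka} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano. Scheduling policies for minimizing age of information in broadcast wireless networks. \emph{IEEE/ACM Trans. Netw.}, 26, 2018.
\bibitem{KN} V.~Kapoor and J.~Nair. MDPs with a state sensing cost. arXiv:2505.03280.
\bibitem{KS} R.~B. Kellogg and A.~B. Stephens. Complex eigenvalues of a non-negative matrix with a specified graph. \emph{Linear Algebra Appl.}, 20, 1978.
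\bibitem{La} E.~Landau. \"Uber die Maximalordnung der Permutationen gegebenen Grades. \emph{Arch. Math. Phys.}, 5, 1903.
\bibitem{Mo} R.~Morris. Counting large numbers of events in small registers. \emph{Comm. ACM}, 21, 1978.
\bibitem{NPZ} J.~Norris, Y.~Peres, and A.~Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822.
\bibitem{OC} C.~A. O'Cinneide. Phase-type distributions: open problems and a few properties. \emph{Stochastic Models}, 15, 1999.
\bibitem{RT} C.~Reisinger and J.~Tam. Markov decision processes with observation costs: framework and computation with a penalty scheme. arXiv:2201.07908.
\bibitem{SSL} K.~Saurav, N.~B. Shroff, and Y.~Liang. Monitoring state transitions in Markovian systems with sampling cost. arXiv:2510.22327.
\bibitem{Sp} M.~N. Spijker. On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem. \emph{BIT}, 31, 1991.
\bibitem{WSK} S.~Winkelmann, C.~Sch\"utte, and M.~von Kleist. Markov control processes with rare state observation: theory and application to treatment scheduling in HIV-1. \emph{Commun. Math. Sci.}, 12, 2014.
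\bibitem{Ya} R.~Yao. A proof of the steepest increase conjecture of a phase-type density. \emph{Stochastic Models}, 18, 2002.
\end{thebibliography}

\end{document}
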